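\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,graphicx}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bj}{{\bm{j}}}
\newcommand{\balpha}{{\bm{\alpha}}}
\newcommand{\hid}{\widehat{\mathrm{id}}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Smoothness Adaptivity with Three Hidden Layers:\\ A Short Proof via Two Partitions of Unity}
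\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully connected networks with a smooth activation can exploit any order of smoothness of a target function without becoming deeper. Liu, Wang, Wu and Zhang proved this for the unit ball of $W^{s,\infty}([0,1]^d)$, using depth $6$ or $7$ and polynomially bounded weights. We give a short, self-contained proof of a stronger statement: depth $4$, width $O(\epsilon^{-d/(2s)})$ and weights $O(\epsilon^{-1-5/(2s)})$ suffice for uniform error $\epsilon$. Their $L^2$ theorem, their $L^\infty$ theorem and their risk bound all follow. Earlier two-scale constructions fail on thin bands around the grid lines and are repaired by combining shifted copies of the network. Here the bands are made cells of the coarse partition. They are already as short as the fine cells, so no repair is needed.
\end{abstract}

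\section{Introduction}

Approximation theory asks how large a neural network must be to represent a class of functions to a given accuracy. For functions of smoothness $s$ in $d$ variables, the benchmark at accuracy $\epsilon$ is $\epsilon^{-d/s}$ parameters \citep{devore}. A fully connected network of fixed depth and width $M$ has about $M^2$ parameters. It therefore meets the benchmark when its width is of order $\epsilon^{-d/(2s)}$.

The classical construction assigns a few neurons to each of $\epsilon^{-d/s}$ local Taylor polynomials \citep{yarotsky}, and so is too wide. \citet{kohler} and \citet{langerA} reduced the width by locating the input in two stages, first in a coarse grid and then inside a coarse cell. \citet{liu} showed that, for a broad class of smooth activations, this can be done at a depth independent of $s$, $d$ and $\epsilon$, with polynomially bounded weights.

Their approximation proof passes through more than twenty auxiliary statements. Much of its length has one cause. The position of a point inside its coarse cell is a discontinuous function of the point, so a network computes it incorrectly on certain bands. One must bound the network on these bands, repeat the construction on $2^d$ shifted grids, and build further networks that switch off each copy where it fails. This suggests the following question:
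\begin{center}
\emph{Can a single two-scale construction be accurate on the whole cube?}
\end{center}

\subsection{Our Contributions}

We show that it can, and obtain the following.
\begin{itemize}
\item \textbf{A short proof.} The approximation theorem follows from Taylor's theorem and two elementary lemmas, one on monomials and one on partitions of unity of an interval. The complete argument is in Appendix~\ref{app:approx}. It has no exceptional region and no shifted grids, and it does not pass through an $L^2$ estimate.
\item \textbf{A stronger conclusion.} Every fixed depth $L\ge4$ is allowed. The exponent in the weight bound is $1+\frac5{2s}$, which is smaller than the exponents of \citet{liu} and does not depend on $d$. The risk bound for empirical risk minimization (ERM) also holds from depth $4$ on.
\end{itemize}
The lower bound for ReLU networks in \citet{liu} is a separate result, which we do not revisit.

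\paragraph*{The role of the bands.}
The second stage of localization serves only to determine each coordinate to within a small distance $h$. If a coordinate lies in a band of width $O(h)$, then knowing which band it lies in already does this. We therefore let the first stage recognize the bands, which about doubles the number of coarse cells in each coordinate. On a band, the second stage may then return any bounded weights that sum to one.

\section{Related Work}

Table~\ref{tab} compares the closest constructions. We describe below which ideas we take from them.

\paragraph{Approximation results.}
Two kinds of construction are relevant.
\begin{itemize}
\item One-scale constructions blend local polynomials with a partition of unity \citep{yarotsky}. For smooth activations, \citet{guhring} and \citet{deryck} build the partition from differences of steep steps. Nearby polynomials are equally accurate, so no exceptional region arises, but the width is of order $\epsilon^{-d/s}$. Our soft partitions are of this kind. We also use the classical realization of monomials by finite differences of the activation \citep{mhaskar,pinkus}, with a difference formula of high order to keep the weights small.
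\item Two-scale constructions compute the position of the input relative to its coarse cell, and store the Taylor coefficients in a dense matrix indexed by coarse and fine cells \citep{kohler,langerA,liu}. We borrow both ideas. These three papers obtain uniform bounds from weighted sums over $2^d$ shifted grids. For ReLU networks, an alternative is to take medians of shifted copies \citep{lu,nagler}.
\end{itemize}
The step that is new, to our knowledge, is Lemma~\ref{lem:pu}. Once the bands are coarse cells, the product of the coarse and fine partitions of unity is localized at the fine scale everywhere. The one-scale error estimate then applies at the two-scale width.

\paragraph{Generalization results.}
Up to logarithmic factors, the minimax rate of \citet{stone} is attained by sparse ReLU networks \citep{schmidt}, by fully connected ReLU and sigmoid networks \citep{kohler,langerB}, and by the networks of \citet{liu}. \citet{nagler} removes the logarithm for ReLU networks whose depth depends on $s$ and $d$. Our passage from approximation to estimation is standard. It combines a parameter grid with an exponential-moment bound, in the manner of \citet{zhang}, and is included for completeness.

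\begin{table}[t]
\centering
\caption{\textbf{Constructions with uniform error $\epsilon$.} Depth counts affine maps, and widths are given up to constants.}
\label{tab}
\vspace{4pt}
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|c|}
\hline
Activation & Reference & Depth & Width & Treatment of bands\\
\hline
ReLU & \citet{kohler} & $O(\log(1/\epsilon))$ & $\epsilon^{-d/(2s)}$ & shifted grids\\
ReLU & \citet{nagler} & depends on $s,d$ & $\epsilon^{-d/(2s)}/\sqrt{\log(1/\epsilon)}$ & medians\\
\hline
tanh & \citet{deryck} & $3$ & $\epsilon^{-d/s}$ & none (one scale)\\
sigmoid & \citet{langerA} & $9+\lceil\log_2\max\{d,\lceil s\rceil\}\rceil$ & $\epsilon^{-d/(2s)}$ & shifted grids\\
\hline
smooth & \citet{liu} & $7$ & $\epsilon^{-d/(2s)}$ & shifted grids\\
smooth & \textbf{This paper} & $4$ & $\epsilon^{-d/(2s)}$ & bands are coarse cells\\
\hline
\end{tabular}}
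\end{table}

\section{Preliminaries}

The setting is that of \citet{liu}.

\paragraph*{Notations.}
Let $\Omega=[0,1]^d$. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$. Unless stated otherwise, $C$ depends only on the activation $\phi$, the smoothness $s$, the dimension $d$ and the depth $L$. We write $a\eqsim b$ when $a\lesssim b\lesssim a$, and $\mathbf 1\{\cdot\}$ for an indicator.

\paragraph*{The target function class.}
For integer $s$, the norm of $W^{s,\infty}(\Omega)$ is $\max_{|\balpha|\le s}\|D^\balpha f\|_{L^\infty(\Omega)}$. For other $s>0$, it is the $W^{\lfloor s\rfloor,\infty}$ norm plus the largest H\"older seminorm, with exponent $s-\lfloor s\rfloor$, of a derivative of order $\lfloor s\rfloor$. We identify each $f\in W^{s,\infty}(\Omega)$ with its continuous representative.

\paragraph*{The neural network model.}
The class $\cH^{\phi,L}(M,B)$ consists of the maps $\bx\in\RR^d\mapsto\bz_L\in\RR$ defined by
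\[
\bz_1=\bm W_1\bx+\bm b_1,\qquad \bz_{\ell+1}=\bm W_{\ell+1}\phi(\bz_\ell)+\bm b_{\ell+1}\quad(1\le\ell<L),
\]
where $\bz_1,\dots,\bz_{L-1}\in\RR^M$ and every entry of every $\bm W_\ell$ and $\bm b_\ell$ lies in $[-B,B]$. Thus depth $L$ means $L-1$ hidden layers. Narrower layers are allowed, since they can be filled with neurons whose weights are zero.

\paragraph*{The activation assumptions.}
Write $H(t)=\mathbf 1\{t\ge0\}$ and $\ReLU(t)=\max\{t,0\}$.

\begin{assumption}[Smoothness]\label{a:smooth}
$\phi\in C^\infty(\RR)$, and $\phi$ is not a polynomial.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{a:lip}
$\phi$ has a finite Lipschitz constant $\|\phi\|_{\mathrm{Lip}}$ on $\RR$.
\end{assumption}

\begin{assumption}[Tails]\label{a:tail}
For some constant $C_\phi$, either $|\phi(t)-H(t)|\le C_\phi\min\{1,1/|t|\}$ for all $t$ (the \emph{Heaviside-like} case), or $|\phi(t)-\ReLU(t)|\le C_\phi$ for all $t$ (the \emph{ReLU-like} case).
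\end{assumption}

\paragraph*{Examples.}
The sigmoid and $\frac12(1+\tanh)$ fall under the first case, and GELU and SiLU under the second. All four satisfy the other two assumptions.

\section{Approximation Theory: Uniform Accuracy at Depth Four}

Our main result is a uniform bound. It does not require Assumption~\ref{a:lip}.

\begin{theorem}[$L^\infty$ approximation]\label{thm:main}
Let $\phi$ satisfy Assumptions~\ref{a:smooth} and~\ref{a:tail}, and fix $s>0$ and $L\ge4$. Whenever $\|f^\star\|_{W^{s,\infty}(\Omega)}\le1$ and $\epsilon\in(0,1)$, there is a network $g\in\cH^{\phi,L}(M_\epsilon,B_\epsilon)$ with
\[
M_\epsilon\lesssim\epsilon^{-\frac d{2s}},\qquad B_\epsilon\lesssim\epsilon^{-\left(1+\frac5{2s}\right)},\qquad \sup_{\Omega}|g-f^\star|\le\epsilon .
\]
\end{theorem}

Section~\ref{sec:sketch} explains the idea, and Appendix~\ref{app:approx} contains the proof. The network has $N=O(\epsilon^{-d/s})$ parameters in total, zeros included, so its error is $O(N^{-s/d})$. Both approximation theorems of \citet{liu} are special cases.

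\begin{corollary}[{\citealp[Section~4]{liu}}]\label{cor}
Under the same hypotheses, error at most $\epsilon$ is attained with width $O(\epsilon^{-d/(2s)})$ and weights $O(\epsilon^{-\beta})$
\begin{itemize}
\item in $L^2(\Omega)$, with $L=6$ and $\beta=\max\{\frac{d^2}{2s}+d,\ \frac ds+2,\ \frac{d+4}{2s}+5,\ \lceil s\rceil\}$;
\item in $L^\infty(\Omega)$, with $L=7$ and $\beta=\max\{\frac{d^2}{2s}+d,\ \frac ds+2,\ \frac{d+4}{2s}+1,\ \lceil s\rceil,\ \frac6s+4\}$.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases $\beta\ge\frac{d+4}{2s}+1\ge\frac5{2s}+1$. Moreover, $\|\cdot\|_{L^2(\Omega)}\le\|\cdot\|_{L^\infty(\Omega)}$.
\end{proof}

\begin{remark}[Dependence on the target]
In our construction, $f^\star$ enters only through one block of $\bm W_3$, and it enters linearly. All other parameters are the same for every target in the unit ball.
\end{remark}

\section{Learning Theory: The Risk Bound at Depth Four}

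Let $\rho$ be any probability measure on $\Omega$. We observe $y_i=f^\star(\bx_i)+\xi_i$ for $1\le i\le n$, where the $\bx_i\sim\rho$ and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent. Let $\TT f=\max\{-2,\min\{f,2\}\}$, and let $\widehat f_n$ be a measurable choice of minimizer of
\[
\frac1n\sum_{i=1}^n\bigl(y_i-\TT f(\bx_i)\bigr)^2\qquad\text{over }f\in\cH^{\phi,L}(M_n,B_n).
\]

\begin{theorem}[Risk bound]\label{thm:risk}
Let $\phi$ satisfy Assumptions~\ref{a:smooth}--\ref{a:tail}, let $s>0$, and let $\|f^\star\|_{W^{s,\infty}(\Omega)}\le1$. Fix $L\ge4$ and $\kappa\ge\frac{2s+5}{4s+2d}$, and take $M_n\eqsim n^{\frac d{4s+2d}}$ and $B_n\eqsim n^\kappa$. Then, for all $n\ge2$,
\[
\EE\,\bigl\|\TT\widehat f_n-f^\star\bigr\|_{L^2(\rho)}^2\lesssim(1+\sigma^2)\,n^{-\frac{2s}{2s+d}}\log n .
\]
The implied constant may also depend on $\kappa$ and on the constants in the choice of $M_n$ and $B_n$.
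\end{theorem}

The proof is in Appendix~\ref{app:risk}. The risk bound of \citet[Section~5]{liu}, in which the noise level is absorbed into the constant, is the case
\[
L=7,\qquad \kappa=\max\Bigl\{\frac d2,\ 1,\ \frac{2s+d+4}{4s+2d},\ \frac{s\lceil s\rceil}{2s+d},\ \frac{4s+6}{2s+d}\Bigr\}.
\]
The third entry shows that this $\kappa$ is admissible. We exclude $n=1$ only because $\log1=0$.

\section{Proof Sketches}\label{sec:sketch}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

Take $d=1$ and $h=K^{-2}$. We want error $O(h^s)$ from $O(K)$ neurons. One hidden layer computes a sawtooth $r(t)$ that is within $O(h)$ of $t-\lfloor Kt\rfloor/K$, except on bands of width $O(h)$ around its jumps. We use two partitions of unity, each with $O(K)$ members. The coarse partition $(u_i)$ has one member for each band and one for each remaining interval. The fine partition $(v_j)$ locates $r(t)$ to within $O(h)$.

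Every product $u_iv_j$ is concentrated on a set of diameter $O(h)$. If $u_i$ belongs to a band, this is true of $u_i$ alone. Otherwise $r$ is accurate wherever $u_i$ matters, and $v_j$ determines the position inside the interval. With $P_{ij}$ a Taylor polynomial of $f^\star$ on that set, we get
\[
f^\star=\sum_j v_j\Bigl(\sum_i u_iP_{ij}\Bigr)+O(h^s)\qquad\text{on all of }[0,1].
\]
The first hidden layer computes $r$ and the $u_i$. The second computes the $v_j$ and the products $t^\alpha u_i(t)$, of which the inner sums are linear combinations. The third performs the $O(K)$ outer multiplications. For general $d$ we take tensor products.

\subsection{Proof Sketch of Theorem~\ref{thm:risk}}

A class of width $O(K^d)$ with polynomially bounded weights has a $1/n$-net whose size has logarithm $O(K^{2d}\log n)$. For fixed $\sigma$, the risk of ERM is then $O(K^{-4s}+K^{2d}n^{-1}\log n)$. We choose $K\eqsim n^{1/(4s+2d)}$.

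\section{Conclusions}

Treating the bands as coarse cells reduces smoothness adaptivity at constant depth to a single partition-of-unity estimate. It also lowers the depth to $4$ and removes the dimension from the exponent of the weight bound. We have not tried to optimize that exponent. We do not know whether Theorem~\ref{thm:main} holds at depth $3$ with some polynomial weight bound.

\appendix

\section{Technical Preliminaries}

The only fact that we use about the target is Taylor's theorem. Let $\|f^\star\|_{W^{s,\infty}(\Omega)}\le1$ and $m=\lceil s\rceil-1$. Then $f^\star\in C^m(\Omega)$, its derivatives of order at most $m$ are bounded by $1$, and those of order $m$ are H\"older continuous with exponent $s-m$ and constant $O(1)$. For integer $s$, this uses the standard fact that $W^{1,\infty}$ functions on a cube are Lipschitz. Consequently, the Taylor polynomial $P$ of $f^\star$ of degree $m$ at any $\bz\in\Omega$ satisfies
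\begin{equation}\label{eq:taylor}
P(\bx)=\sum_{|\balpha|<s}c_\balpha\bx^\balpha,\qquad |c_\balpha|\lesssim1,\qquad |P(\bx)-f^\star(\bx)|\lesssim\|\bx-\bz\|_\infty^s\quad(\bx\in\Omega).
\end{equation}

\section{Approximation Theory: Proofs and Technical Details}\label{app:approx}

Fix an integer $K\ge5$, on which no implied constant will depend, and put
\[
h=K^{-2},\qquad \eta=h^{s+1},\qquad \lambda=\frac1{h\eta}=K^{2s+4},\qquad \delta=K^{-2s-2d}.
\]
Here $h$ is the fine scale, $\eta$ and $\lambda$ are the accuracy and steepness of a step, and $\delta$ is the accuracy of a multiplication. Note that $\eta,\delta\le h$.

\subsection{Approximation of Monomials}

\begin{lemma}\label{lem:mono}
Let $p$ be a monomial of degree $m\ge1$ on $\RR^k$, and let $R>0$. There is a function $\widehat p(\bz)=\sum_\nu a_\nu\,\phi(\bm w_\nu\cdot\bz+b_\nu)$ with $O(1)$ terms such that
\[
|a_\nu|\lesssim K,\qquad \|\bm w_\nu\|_\infty+|b_\nu|\lesssim1,\qquad |\widehat p-p|\lesssim\delta\ \text{ on }[-R,R]^k .
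\]
The constants may also depend on $p$ and $R$.
\end{lemma}

\begin{proof}
Write $p(\bz)=y_1\cdots y_m$, where each $y_i$ is a coordinate of $\bz$. We have
\[
2^m m!\,y_1\cdots y_m=\sum_{\bm e\in\{\pm1\}^m}e_1\cdots e_m\,(e_1y_1+\dots+e_my_m)^m,
\]
because a term of the expanded power survives the sum over $\bm e$ only if it contains every $y_i$. It therefore suffices to treat $t^m$ for $|t|\le mR$.

Since $\phi$ is not a polynomial, $\phi^{(m)}(b)\ne0$ for some $b$. Let $J=\lceil m(1+2s+2d)\rceil$, and solve the Vandermonde system $\sum_{\nu=1}^Jc_\nu\nu^\ell=m!\,\mathbf 1\{\ell=m\}$, $0\le\ell<J$. Taylor expansion of $\phi$ at $b$ gives
\[
\sum_{\nu=1}^Jc_\nu\,\phi(b+\nu\theta t)=\phi^{(m)}(b)\,\theta^mt^m+O(\theta^J)\qquad(0<\theta\le1,\ |t|\le mR).
\]
Take $\theta=K^{-1/m}$ and divide by $\phi^{(m)}(b)\theta^m$. The outer coefficients are $O(K)$, and the error is $O(\theta^{J-m})=O(\delta)$.
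\end{proof}

We write $\hid$ for the approximation of $p(t)=t$, with $R=1$ unless stated otherwise.

\subsection{Two Partitions of Unity}

\paragraph{Soft partitions.}
Define a step by
\[
S(t)=\begin{cases}\phi(\lambda t)&\text{if $\phi$ is Heaviside-like},\\ \eta\,[\phi(\lambda(t+h))-\phi(\lambda t)]&\text{if $\phi$ is ReLU-like}.\end{cases}
\]
In both cases,
\begin{equation}\label{eq:step}
|S|\lesssim1\ \text{ on }\RR,\qquad |S(t)-H(t)|\lesssim\eta\ \text{ for }|t|\ge h.
\end{equation}
In the first case this holds because $1/(\lambda h)=\eta$. In the second, $S$ is within $2C_\phi\eta$ of the ramp $[\ReLU(t+h)-\ReLU(t)]/h$, which lies in $[0,1]$ and equals $H(t)$ for $|t|\ge h$.

Knots $t_1<\dots<t_J$ with gaps at least $h$ cut $\RR$ into closed \emph{cells}, numbered $0,\dots,J$ from left to right. Their \emph{soft partition} consists of the functions
\[
\chi_0(t)=1-S(t-t_1),\qquad \chi_i(t)=S(t-t_i)-S(t-t_{i+1})\quad(0<i<J),\qquad \chi_J(t)=S(t-t_J).
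\]
Call a cell \emph{active at $t$} if it meets $(t-h,t+h)$. This interval contains at most two knots, so at most three cells are active at any $t$. Telescoping and \eqref{eq:step} give, for every $t\in\RR$,
\begin{equation}\label{eq:soft}
\sum_i\chi_i(t)=1,\qquad |\chi_i(t)|\lesssim1,\qquad |\chi_i(t)|\lesssim\eta\ \text{ if cell $i$ is not active at }t.
\end{equation}

\paragraph{The coarse and fine partitions.}
Let $(u_i)$ be the soft partition with knots $k/K\pm2h$, $1\le k<K$. The gaps are $4h$ and $(K-4)h$, so both are at least $h$. The $2K-1$ cells of this partition are the \emph{coarse cells}. Among them are the \emph{bands} $[k/K-2h,\,k/K+2h]$.

Let $(\chi_j)$ be the soft partition with knots $h,2h,\dots,(K-1)h$. Its $K$ cells are the \emph{fine cells}. For $t\in[0,1]$, put
\[
r(t)=\hid(t)-\frac1K\sum_{k=1}^{K-1}S\Bigl(t-\frac kK\Bigr),\qquad v_j(t)=\chi_j(r(t)),
\]
and let
\[
A_{ij}=\{t\in[0,1]:\text{coarse cell $i$ is active at $t$, and fine cell $j$ is active at $r(t)$}\}.
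\]

\begin{lemma}\label{lem:pu}
Every $A_{ij}$ has diameter $O(h)$. Moreover, for every $t\in[0,1]$,
\begin{equation}\label{eq:pu}
\sum_{i,j}u_i(t)v_j(t)=1,\qquad \sum_{i,j}|u_i(t)v_j(t)|\lesssim1,\qquad \sum_{i,j:\ t\notin A_{ij}}|u_i(t)v_j(t)|\lesssim h^s .
\end{equation}
\end{lemma}

\begin{proof}
If coarse cell $i$ is a band, then $A_{ij}$ lies in an interval of length $6h$.

Otherwise there is a $k\in\{0,\dots,K-1\}$, determined by $i$, such that every $t\in A_{ij}$ lies in $[k/K,(k+1)/K]$ and is at distance at least $h$ from each of $1/K,\dots,(K-1)/K$. For such $t$, \eqref{eq:step} gives
\[
r(t)=t-k/K+O(\delta+\eta)=t-k/K+O(h).
\]
Thus $t-k/K$ is a point of $[0,1/K]$ within $O(h)$ of fine cell $j$. That cell meets $[0,1/K]$ in $[jh,(j+1)h]$, so $t=k/K+jh+O(h)$. This proves the diameter bound.

The first sum in \eqref{eq:pu} is a product of two sums that equal $1$ by \eqref{eq:soft}. At most nine pairs $(i,j)$ have $t\in A_{ij}$, and each contributes $O(1)$. There are $O(K^2)$ other pairs, and each contributes $O(\eta)$ by \eqref{eq:soft}. Since $K^2\eta=h^s$, the other two bounds follow.
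\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (\texorpdfstring{$L^\infty$}{L-infinity} Approximation)}

We show that there is a constant $C=C(\phi,s,d,L)$ such that, for every $K\ge5$, some network satisfies
\begin{equation}\label{eq:goal}
g\in\cH^{\phi,L}(CK^d,\,CK^{2s+5}),\qquad \sup_\Omega|g-f^\star|\le CK^{-2s}.
\end{equation}
The theorem then follows on taking $K=\max\{5,\lceil(C/\epsilon)^{1/(2s)}\rceil\}$. Throughout, $\bx\in\Omega$.

\paragraph{Step 1: Blending Taylor polynomials.}
Let $\bi$ and $\bj$ range over $d$-tuples of coarse and fine indices, respectively. There are $O(K^d)$ of each. Put
\[
U_\bi(\bx)=\prod_{l=1}^du_{i_l}(x_l),\qquad V_\bj(\bx)=\prod_{l=1}^dv_{j_l}(x_l).
\]
Let $P_{\bi\bj}(\bx)=\sum_{|\balpha|<s}c_{\bi\bj\balpha}\bx^\balpha$ be the Taylor polynomial of $f^\star$ at some fixed point of $\prod_lA_{i_lj_l}$, or zero if this set is empty. Define
\[
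G=\sum_{\bi,\bj}U_\bi V_\bj P_{\bi\bj}.
\]
By \eqref{eq:pu}, the products $U_\bi V_\bj$ sum to $1$. Hence \eqref{eq:taylor} and the diameter bound give
\begin{equation}\label{eq:blend}
|G(\bx)-f^\star(\bx)|\lesssim\sum_{\bi,\bj}\Bigl(h^s+\sum_{l=1}^d\mathbf 1\{x_l\notin A_{i_lj_l}\}\Bigr)\prod_{l=1}^d|u_{i_l}(x_l)v_{j_l}(x_l)|\lesssim h^s .
\end{equation}
For the last inequality, expand the bracket into $d+1$ terms. Each resulting sum factorizes over the coordinates and is $O(h^s)$ by \eqref{eq:pu}.

\paragraph{Step 2: Replacing products by neurons.}
Summing over $\bi$ first, we have
\[
G=\sum_\bj Q_\bj V_\bj,\qquad Q_\bj(\bx)=\sum_{\bi,\balpha}c_{\bi\bj\balpha}\,\bx^\balpha U_\bi(\bx).
\]
By \eqref{eq:soft}, $\sum_i|u_i|\lesssim1+K\eta\lesssim1$, and so $|Q_\bj|\lesssim1$. Apply Lemma~\ref{lem:mono} to the monomials $p_\balpha(\bx,\bz)=\bx^\balpha z_1\cdots z_d$ and $p_\times(z_0,\dots,z_d)=z_0\cdots z_d$, with radii chosen below, and define
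\begin{align*}
\psi_{\bi\balpha}&=\widehat p_\balpha\bigl(\hid(x_1),\dots,\hid(x_d),\,u_{i_1}(x_1),\dots,u_{i_d}(x_d)\bigr),\\
\widetilde Q_\bj&=\sum_{\bi,\balpha}c_{\bi\bj\balpha}\,\psi_{\bi\balpha},\\
g&=\sum_\bj\widehat p_\times\bigl(\widetilde Q_\bj,\,v_{j_1}(x_1),\dots,v_{j_d}(x_d)\bigr).
\end{align*}
The arguments of $\widehat p_\balpha$ are $O(1)$, and we choose its radius $R=O(1)$ to cover them. Monomials are Lipschitz on bounded sets, so $\psi_{\bi\balpha}=\bx^\balpha U_\bi+O(\delta)$. Therefore $\widetilde Q_\bj=Q_\bj+O(K^d\delta)$. In particular, the arguments of $\widehat p_\times$ are $O(1)$, and we choose its radius in the same way. Summing over $\bj$ and using \eqref{eq:blend}, we obtain
\[
g=G+O(K^{2d}\delta)=f^\star+O(K^{-2s}).
\]

\paragraph{Step 3: Depth, width and weights.}
Say that a hidden layer \emph{provides} a quantity if that quantity is an affine function of the layer's outputs whose coefficients, including the constant term, are $O(K)$. The formulas above describe the following three hidden layers, each with $O(K^d)$ neurons.
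\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|l|l}
Layer & Contains the neurons of & Provides\\
\hline
1 & $\hid(x_l)$, \ $S(x_l-k/K)$, \ $S(x_l-k/K\pm2h)$ & $\hid(x_l)$, \ $r(x_l)$, \ $u_i(x_l)$\\
2 & $S(r(x_l)-jh)$, \ one copy of $\widehat p_\balpha$ for each $(\bi,\balpha)$ & $v_j(x_l)$, \ $\widetilde Q_\bj$\\
3 & one copy of $\widehat p_\times$ for each $\bj$ & $g$
\end{tabular}
\end{center}
The coefficients of $\widetilde Q_\bj$ and $g$ are $O(K)$ because different copies use different neurons and $|c_{\bi\bj\balpha}|\lesssim1$. The input of each neuron is an affine function, with coefficients $O(\lambda)$, of $O(1)$ quantities provided by the previous layer (in layer 1, of one coordinate of $\bx$). All weights and biases are therefore $O(\lambda K)=O(K^{2s+5})$. This proves \eqref{eq:goal} for $L=4$.

For larger $L$, replace $g$ by $\hid(g)$, with a radius that covers the bounded range of $g$ on $\Omega$. This adds one hidden layer with $O(1)$ neurons and weights $O(K)$, and it changes the output by $O(\delta)$. Doing so $L-4$ times completes the proof. \qed

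\section{Learning Theory: Proofs and Technical Details}\label{app:risk}

Let $\cF=\{\TT f:f\in\cH^{\phi,L}(M_n,B_n)\}$, and recall that $n\ge2$.

\subsection{A Covering Bound}

Consider two networks in $\cH^{\phi,L}(M_n,B_n)$ whose parameters differ entrywise by at most $\tau$. Let $\bz_\ell$ and $\bz'_\ell$ be their pre-activations at a point of $\Omega$. Since $|\phi(t)|\lesssim1+|t|$, induction on $\ell$ gives $\|\phi(\bz'_\ell)\|_\infty\le n^{O(1)}$. Moreover, $\|\bz_1-\bz_1'\|_\infty\le(d+1)\tau$ and
\[
\|\bz_{\ell+1}-\bz'_{\ell+1}\|_\infty\le M_nB_n\|\phi\|_{\mathrm{Lip}}\|\bz_\ell-\bz'_\ell\|_\infty+\bigl(M_n\|\phi(\bz'_\ell)\|_\infty+1\bigr)\tau .
\]
The outputs thus differ by at most $n^a\tau$ for some constant $a$, and truncation does not increase the difference. There are $O(M_n^2)$ parameters. A grid of mesh at most $n^{-a-1}$ in each of them yields a $1/n$-net $\cG\subset\cF$ for the supremum norm on $\Omega$, with
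\begin{equation}\label{eq:net}
\log|\cG|\lesssim M_n^2\log n\lesssim n^{\frac d{2s+d}}\log n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:risk} (Risk Bound)}

For $f\in\cF$, write $\Delta=f-f^\star$, so that $|\Delta|\le3$, and set
\[
\cE(f)=\|\Delta\|_{L^2(\rho)}^2,\qquad \cE_n(f)=\frac1n\sum_{i=1}^n\bigl(\Delta(\bx_i)^2-2\xi_i\Delta(\bx_i)\bigr),\qquad Z(f)=\tfrac14\cE(f)-\cE_n(f).
\]
Then $\EE\,\cE_n(f)=\cE(f)$. Also, $\TT\widehat f_n$ minimizes $\cE_n$ over $\cF$, because $\cE_n$ differs from the empirical risk by a term independent of $f$.

\paragraph{Step 1: A comparison function.}
Let $K=\lfloor c\,n^{1/(4s+2d)}\rfloor$, where the constant $c>0$ is small enough that $CK^d\le M_n$ and $CK^{2s+5}\le B_n$, with $C$ as in \eqref{eq:goal}. If $K<5$, then $n\lesssim1$, and the theorem follows from $\cE\le9$. Otherwise, truncating the network in \eqref{eq:goal} gives an $f_0\in\cF$ with
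\begin{equation}\label{eq:bias}
\cE(f_0)\lesssim K^{-4s}\lesssim n^{-\frac{2s}{2s+d}} .
\end{equation}

\paragraph{Step 2: An exponential moment.}
Let $\gamma=1/(4\sigma^2+9)$ and fix $f\in\cF$. Integrating out the Gaussian noise, and then using $e^{-t}\le1-t/2$ on $[0,1]$, we find
\[
\EE\,e^{-\gamma(\Delta(\bx_1)^2-2\xi_1\Delta(\bx_1))}=\EE\,e^{-\gamma(1-2\gamma\sigma^2)\Delta(\bx_1)^2}\le\EE\,e^{-\gamma\Delta(\bx_1)^2/2}\le1-\frac\gamma4\cE(f)\le e^{-\gamma\cE(f)/4}.
\]
By independence, $\EE\,e^{n\gamma Z(f)}\le1$. Jensen's inequality now gives
\[
\EE\max_{f\in\cG}Z(f)\le\frac1{n\gamma}\log\sum_{f\in\cG}\EE\,e^{n\gamma Z(f)}\le\frac{\log|\cG|}{n\gamma}.
\]

\paragraph{Step 3: The risk of the minimizer.}
Replacing any $f\in\cF$ by a nearest point of $\cG$ changes $Z(f)$ by at most $\frac1n\bigl(8+\frac2n\sum_i|\xi_i|\bigr)$. Since $\cE_n(\TT\widehat f_n)\le\cE_n(f_0)$, it follows that
\[
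\tfrac14\,\EE\,\cE(\TT\widehat f_n)=\EE\,\cE_n(\TT\widehat f_n)+\EE\,Z(\TT\widehat f_n)\le\cE(f_0)+\frac{(4\sigma^2+9)\log|\cG|}{n}+\frac{8+2\sigma}n .
\]
Substituting \eqref{eq:net} and \eqref{eq:bias} proves the theorem. \qed

\end{document}
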